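# A sharp noise threshold for stability and tractability in transportation networks with heterogeneous users

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users perceive congestion differently, the logit dynamics is globally stable at large noise but may bifurcate as the noise decreases. We locate this transition exactly, in the worst case over networks. Consider the routing games whose delay slopes lie, on each link, within a factor $1\pm\varepsilon$ of a reference slope, and whose congestion externality (flow times reference slope, maximized on each link and summed along a route) is at most $\Lambda$. If the noise level is at least $\eta^*=\varepsilon^2\Lambda/4$, every such game has a globally asymptotically stable fixed point. Strictly above $\eta^*$, convergence is exponential at a rate independent of the network, and on acyclic networks with polynomially bounded delays the fixed point can be approximated in polynomial time. At every noise level below $\eta^*$, some of these games, with series-parallel networks and non-convex delays, have several stable fixed points or oscillate forever. Moreover, for any fixed rational parameters below the threshold and an unrestricted number of populations, finding an approximate fixed point is PPAD-hard and predicting the fixed point selected by the dynamics is PSPACE-hard.

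## I. Introduction

A traffic equilibrium is a useful prediction if the flows approach it and if it can be computed. When all users share the same delay functions, both properties follow from a convex potential [5]. The potential is generally lost in the multiclass model of Dafermos [4], which describes users with different toll sensitivities or different sources of information. Equilibria may then be multiple [6], [7], and computing one is PPAD-complete [10].

Cianfanelli, Como and Toso [1] studied the logit dynamics of these games on arbitrary networks. They proved global stability for sufficiently large noise and local stability of strict equilibria for small noise, and they observed a bifurcation in between. Global stability at every noise level is known for series compositions of parallel networks [2], [3]. Criteria that do not use the link structure follow from contraction [3], from passivity [8] and, for affine payoffs, from spectral estimates [9].

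Homogeneity and large noise are thus two separate reasons for stability on a general network. These results do not determine how much noise compensates for a given amount of heterogeneity, or what can happen just beyond that point.

We answer both questions in terms of two quantities: the relative spread $\varepsilon$ of the delay slopes across populations, and a bound $\Lambda$ on the congestion externality along a route. For the class of games with these bounds, the critical noise level is

$$\eta^*=\frac{\varepsilon^2\Lambda}{4}.$$

At and above this level, every game in the class is globally stable. At every lower level, the class contains bistable games with two populations, as well as games that oscillate forever. On acyclic networks with polynomially bounded delays and arbitrarily many populations, the same level separates polynomial time from PPAD-hardness for finding a fixed point, and from PSPACE-hardness for equilibrium selection. This parallels the coincidence of the uniqueness and computational thresholds in the hard-core model [11], [12].

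Section II presents the model and an example that explains the constant $1/4$. Section III states the results, and Section IV lists open problems. The proofs are in the appendices.

### Notation

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. For positive vectors $z,g$ with equal sums, let

$$\mathrm{KL}(z\|g)=\sum_i z_i\log\frac{z_i}{g_i},\qquad J(z,g)=\sum_i (z_i-g_i)\log\frac{z_i}{g_i}.$$

Thus $J(z,g)=\mathrm{KL}(z\|g)+\mathrm{KL}(g\|z)$.

## II. Model

### A. Heterogeneous routing games

We use the model of [1]. The network is a directed multigraph with link set $\mathcal E$. Each population $p$ in a finite set $\mathcal P$ has a throughput $v_p>0$ and chooses from the set $\mathcal R_p$ of all simple paths between its origin and its destination. The route flows form the set

$$\mathcal Z=\Big\{z\ge0:\ \sum_{r\in\mathcal R_p}z^p_r=v_p\ \ \forall p\Big\},$$

and $z$ induces the link flows $f_e=\sum_{p}\sum_{r\ni e}z_r^p$. Links on no route are discarded. Let $\bar v=\sum_pv_p$, and let $\bar v_e$ be the total throughput of the populations that have a route through $e$, so that $f_e\le\bar v_e$.

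The delay functions $\tau^p_e$ are non-negative, non-decreasing and $\mathcal C^1$. Route costs are $c^p_r(z)=\sum_{e\in r}\tau_e^p(f_e)$.

**Definition 1.** Let $\varepsilon\in[0,1]$ and $\Lambda>0$. A game belongs to $\mathcal C(\varepsilon,\Lambda)$ if there are continuous *reference slopes* $m_e\ge0$ such that

$$\big|(\tau_e^p)'(y)-m_e(y)\big|\le\varepsilon\, m_e(y)\qquad\forall p,\ \forall e,\ \forall y\in[0,\bar v_e],\tag{1}$$

and every route $r$ satisfies

$$\sum_{e\in r}\lambda_e\le\Lambda,\qquad\text{where }\ \lambda_e=\max_{0\le y\le\bar v_e}y\,m_e(y).\tag{2}$$

The quantity $y\,m_e(y)$ is the marginal-cost toll associated with the reference slope. Constant terms in the delays are unrestricted. Homogeneous games have $\varepsilon=0$. Every game belongs to $\mathcal C(1,\Lambda)$ for some $\Lambda$, as one sees by taking $m_e=\frac12\max_p(\tau_e^p)'$.

### B. Logit dynamics

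For a noise level $\eta>0$, the dynamics logit$(\eta)$ is

$$\dot z=G(f)-z,\qquad G^p_r(f)=v_p\frac{\exp\big(-\sum_{e\in r}\tau^p_e(f_e)/\eta\big)}{\sum_{r'\in\mathcal R_p}\exp\big(-\sum_{e\in r'}\tau^p_e(f_e)/\eta\big)}.\tag{3}$$

Fixed points exist by Brouwer's theorem, and their entries are positive. If $F(f)$ denotes the link flow induced by $G(f)$, then

$$\dot f=F(f)-f.\tag{4}$$

Since (3) is a stable linear system driven by $G(f)$, convergence and asymptotic stability pass from (4) to (3).

Our examples use one family of series-parallel networks. A *chain* consists of $n$ stages in series. Each stage is a pair of parallel links, labelled by the signs $\theta_e=+1$ and $\theta_e=-1$. The network $\mathcal G_{N,n}$ joins one origin to one destination by $N$ chains and a single *bypass* link, all in parallel.

**Example 1.** On $\mathcal G_{1,n}$, take two populations $\pi=\pm1$, each with throughput $1/\mu>1$. For $0<s<\varepsilon$, let the delays on the chain be

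$$\tau^\pi_e(f_e)=C-\eta\log\frac{1+\pi\theta_es}{2}+(1-\pi\theta_e\varepsilon)\frac{\lambda}{n}(f_e-1).$$

Let the bypass have delay $nC-\eta\log\frac{1-\mu}{\mu}$, where $C$ is large. There is a fixed point at which each population sends unit flow into the chain and every chain link carries unit flow.

Perturb these link flows to $1+\theta_ex$. To first order, the mean cost of the chain for population $\pi$ changes by $-\pi(\varepsilon-s)\lambda x$. For $x>0$, population $+1$ therefore enters the chain and population $-1$ leaves it. Population $\pi$ prefers the links of sign $\pi$, so both movements reinforce the perturbation. The perturbation is an eigenvector of the linearization of (4), with eigenvalue

$$-1+\frac{\lambda}{\eta}\Big[(1-\mu)\,s(\varepsilon-s)-\frac{1-s^2}{n}\Big].$$

The last term accounts for switching within a stage. For $s=\varepsilon/2$, $\mu\to0$ and $n\to\infty$, stability is lost at $\eta=\varepsilon^2\lambda/4$. The feedback is of the kind found by Konishi [6], and long chains bring it to its largest possible strength.

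## III. Main results

Throughout, $\eta^*=\varepsilon^2\Lambda/4$. The first result shows that no network is less stable than Example 1 suggests, even far from equilibrium.

**Theorem 1.** *Consider a game in $\mathcal C(\varepsilon,\Lambda)$ and a noise level $\eta>0$.*

*(i) If $\eta\ge\eta^*$, then logit$(\eta)$ has a unique fixed point $z^*$, which is globally asymptotically stable.*

*(ii) If $\eta>\eta^*$, then every trajectory with positive initial condition satisfies*

$$J(z(t),z^*)\le\frac{e^{-\rho t}}{\rho}\,J(z(0),z^*),\qquad\rho=\frac{\eta-\eta^*}{\eta-\eta^*+\Lambda}.$$

*Proof.* See Appendix I. ∎

Every trajectory is positive for $t>0$, and $\|z-z^*\|_1^2\le\bar v\,J(z,z^*)$ by Pinsker's inequality. The constants in (ii) do not depend on the number of links, routes or populations.

**Remark 1.** For $\varepsilon=0$, Theorem 1 gives the stability of homogeneous games at every noise level. For $\varepsilon=1$, it gives an explicit large-noise condition for every game, to be compared with [1, Theorem 2]. The proof treats routes as arbitrary sets of links, so it also covers populations that know only some routes. If (1) holds with link-dependent spreads $\varepsilon_e$, the same proof works with $\eta^*$ replaced by $\frac14\max_r\sum_{e\in r}\varepsilon_e^2\lambda_e$.

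**Remark 2.** It is noted in [1] that feedback tolls destroy the potential when toll sensitivities differ. Suppose that $\tau_e^p=\tau_e+\alpha_p\omega_e$, where $\tau_e$ and $\omega_e$ are non-decreasing and $\mathcal C^1$, and $|\alpha_p-1|\le\varepsilon$. Then (1) holds with $m_e=\tau_e'+\omega_e'$. For instance, if sensitivities vary by $\pm20\%$, a noise level equal to $1\%$ of $\Lambda$ guarantees global stability on every network.

The next result shows that the threshold is exact for every $\varepsilon>0$ and every $\Lambda$.

**Theorem 2.** *Let $0<\eta<\eta^*$. Then $\mathcal C(\varepsilon,\Lambda)$ contains:*

*(i) a game with two populations on some $\mathcal G_{1,n}$ for which logit$(\eta)$ has at least two asymptotically stable fixed points;*

*(ii) a game with $28$ populations on some $\mathcal G_{7,n}$ for which logit$(\eta)$ fails to converge from a non-empty open set of initial conditions.*

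*Proof.* See Appendix II. ∎

These games are globally stable at noise level $\eta^*$ by Theorem 1. Bifurcations therefore occur arbitrarily close to the threshold.

We turn to computation. An input game has an acyclic network, rational throughputs and piecewise quadratic delays with rational data. The input includes an upper bound $D$ on the route costs, written in unary. A *$\delta$-fixed point* is a vector $f$ with $0<f_e\le\bar v_e$ and $|F_e(f)-f_e|\le\delta f_e$ for every $e$. We consider two problems.

- **Fixed Point.** Given a game and a rational $\delta>0$, find a $\delta$-fixed point.
- **Selection.** The input is a game, an admissible initial link flow, a link $e$ and rationals $y_0<y_1$. It is promised that the trajectory converges to an asymptotically stable fixed point with $f_e\le y_0$ or $f_e\ge y_1$. Decide which case holds.

**Theorem 3.** *Fix rationals $\varepsilon\in(0,1]$, $\Lambda>0$ and $\eta>0$, and restrict the inputs described above to games in $\mathcal C(\varepsilon,\Lambda)$.*

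*(i) If $\eta>\eta^*$, both problems can be solved in polynomial time. In particular, the running time for Fixed Point is polynomial in $\log(1/\delta)$.*

*(ii) If $\eta<\eta^*$, Fixed Point is PPAD-hard for some constant $\delta>0$, even on the networks $\mathcal G_{N,n}$ with $n$ constant.*

*(iii) If $\eta<\eta^*$, Selection is PSPACE-hard, even on the networks $\mathcal G_{N,n}$.*

*Proof.* See Appendix III. ∎

**Remark 3.** The hardness result of [10] concerns zero noise and places no bound on heterogeneity. Theorem 3 allows arbitrarily small slope heterogeneity and every noise level below the uniqueness threshold. Moreover, a single chain is globally stable at every noise level [2], so one parallel composition of stable networks already produces intractability.

**Remark 4.** The threshold is exact for the class $\mathcal C(\varepsilon,\Lambda)$; an individual game may remain stable far below it. The delays in our constructions saturate and are therefore not convex. In Theorem 3(ii) and (iii), the number of populations grows with the instance.

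## IV. Conclusions and future research

For games with slope spread $\varepsilon$ and route externality $\Lambda$, the noise level $\varepsilon^2\Lambda/4$ is the worst-case boundary for uniqueness and for global convergence. In the computational model of Section III, it is also the boundary for computing and predicting equilibria. Since it is quadratic in $\varepsilon$, little noise is needed to absorb moderate heterogeneity.

It remains open whether convex delays admit a smaller constant, and whether hardness up to the threshold persists with two populations. The complexity at $\eta=\eta^*$ is also open. A further question is how the threshold changes when route choice is coupled with the physical dynamics of traffic.

## Appendix I. Proof of Theorem 1

Entropic Lyapunov functions are standard for the logit dynamics [13], and the logarithmic mean is a familiar tool in entropy estimates [14]. Here we use that mean to reweight the potential of the reference game.

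For $a,b>0$, let $L(a,b)=\int_0^1a^tb^{1-t}\,dt$. This function is concave, positively homogeneous of degree one, and strictly concave in $a$. It satisfies

$$L(a,b)\log\frac ab=a-b,\qquad \partial_1L(a,b)\log\frac ab=1-\frac{L(a,b)}a.\tag{5}$$

Fix a fixed point $z^*$ with link flow $f^*$, and define

$$T_e(y)=\int_{f_e^*}^ym_e(y')\,dy',\qquad U(f)=\sum_e\int_{f_e^*}^{f_e}T_e(y)\frac{L(y,f_e^*)}{y}\,dy\ \ge0.$$

**Lemma 1.** *Let $z,g\in\mathcal Z$ be positive, with link flows $f,\hat f$. Then*

$$(g-z^*)\cdot\big(c(z)-c(z^*)\big)\ \ge\ \nabla U(f)\cdot(\hat f-f)-\eta^*J(g,z^*).\tag{6}$$

*If equality holds, the left-hand side is non-negative.*

*Proof.* Write $T_e=T_e(f_e)$, $Q_e=T_e\log(f_e/f_e^*)\ge0$ and $\Delta^p_e=\tau_e^p(f_e)-\tau_e^p(f_e^*)$. By (1), $|\Delta_e^p-T_e|\le\varepsilon|T_e|$. Since $m_e(y)\le\lambda_e/y$, we have $T_e^2\le\lambda_eQ_e$. The Cauchy–Schwarz inequality and (2) give

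$$\Big|\sum_{e\in r}(\Delta_e^p-T_e)\Big|\le\varepsilon\sum_{e\in r}\sqrt{\lambda_eQ_e}\le2\Big(\eta^*\sum_{e\in r}Q_e\Big)^{1/2}.$$

For $a,b>0$ and $Q\ge0$, the inequality of arithmetic and geometric means and (5) give

$$2|a-b|\sqrt{\eta^*Q}\le\eta^*(a-b)\log\frac ab+L(a,b)\,Q.$$

Apply this with $a=g_r^p$, $b=z_r^{*p}$ and $Q=\sum_{e\in r}Q_e$, and sum over $(p,r)$. The left-hand side of (6) is then at least

$$\sum_eT_e(\hat f_e-f_e^*)-\eta^*J(g,z^*)-\sum_eQ_e\sum_p\sum_{r\ni e}L(g_r^p,z_r^{*p}).\tag{7}$$

By concavity and homogeneity,

$$L(a,b)\le a\,\partial_1L(f_e,f_e^*)+b\,\partial_2L(f_e,f_e^*),\tag{8}$$

with equality exactly when $a/b=f_e/f_e^*$. Summing (8) over the routes through $e$ and using (5), we obtain

$$\begin{aligned}Q_e\sum_p\sum_{r\ni e}L(g_r^p,z_r^{*p})&\le Q_e\big[L(f_e,f_e^*)+\partial_1L(f_e,f_e^*)(\hat f_e-f_e)\big]\\&=T_e(\hat f_e-f_e^*)-T_e\frac{L(f_e,f_e^*)}{f_e}(\hat f_e-f_e).\end{aligned}$$

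Substitution in (7) proves (6).

Suppose that equality holds. If $T_e\ne0$, then $Q_e>0$, so (8) is tight for every route through $e$. Hence $g_r^p-z_r^{*p}$ has the sign of $f_e-f_e^*$, and $(g_r^p-z_r^{*p})\Delta_e^p\ge0$. If $T_e=0$, then $\Delta_e^p=0$. The left-hand side of (6) is thus a sum of non-negative terms. ∎

We now prove the theorem. Along a positive trajectory, put $g=G(f)$, so that $\hat f-f=\dot f$. The vector $\eta\log(g/z^*)+c(z)-c(z^*)$ is constant over the routes of each population. The left-hand side of (6) therefore equals $-\eta J(g,z^*)$, and

$$\dot U\le-(\eta-\eta^*)J(g,z^*).\tag{9}$$

*(i)* By (9), $\dot U\le0$. Moreover, $\dot U=0$ implies $g=z^*$. This is immediate if $\eta>\eta^*$. If $\eta=\eta^*$, then $\dot U=0$ means equality in (6), and Lemma 1 gives $-\eta J(g,z^*)\ge0$.

The entries of $G$ have a positive lower bound $g_0$ over all admissible flows. The set $\{z\in\mathcal Z:z\ge g_0/2\}$ is a compact, forward invariant neighbourhood of $z^*$, and every trajectory enters it by time $1$. By LaSalle's principle, every limit set is a compact invariant set on which $\dot z=z^*-z$. It must therefore be $\{z^*\}$.

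For Lyapunov stability, note that $U=0$ forces $T_e=0$ for all $e$, and hence $g=z^*$. By compactness, $\|g-z^*\|$ is uniformly small wherever $U$ is small. Stability follows because $U$ does not increase and

$$z(t)-z^*=e^{-t}(z(0)-z^*)+\int_0^te^{t'-t}\big(g(t')-z^*\big)\,dt'.$$

*(ii)* For $y$ between $f_e^*$ and $f_e$, the bound $|T_e(y)|\le\lambda_e|\log(y/f_e^*)|$ and (5) give $|T_e(y)|L(y,f_e^*)\le\lambda_e|f_e-f_e^*|$. Hence

$$U(f)\le\sum_e\lambda_e(f_e-f_e^*)\log\frac{f_e}{f_e^*}\le\Lambda J(z,z^*),$$

where the last step uses the log-sum inequality and (2). Since $J(\cdot,z^*)$ is convex,

$$\frac d{dt}J(z,z^*)\le J(g,z^*)-J(z,z^*).$$

Let $V=U+(\eta-\eta^*)J(z,z^*)$. Together with (9), these bounds give

$$\dot V\le-(\eta-\eta^*)J(z,z^*)\le-\rho V.$$

The claim follows from $(\eta-\eta^*)J\le V\le(\eta-\eta^*+\Lambda)J$. ∎

## Appendix II. Proof of Theorem 2

We first show that, anywhere below the threshold, the logit dynamics can imitate a large class of systems.

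Let $K\ge1$ be an integer, and let $(h_{ij})_{i,j=1}^N$ be $\mathcal C^1$ functions on $\mathbb R$. An *arc* is an ordered pair $(i,j)$ with $i\ne j$ and $h_{ij}\not\equiv0$. We call the family a *$K$-system* if:

- $|h_{ij}'|\le K$, and $h_{ij}'=0$ outside $[-K,K]$;
- $\sum_j\sup|h_{ij}|\le K$ for every $i$;
- each index belongs to at most $K$ arcs.

For $\gamma\in(0,1/2]$, consider the disturbed equations

$$\frac{du_i}{dt'}=-u_i+I_i(u)+\xi_i(t'),\qquad I_i(u)=\sum_jh_{ij}(u_j),\qquad|\xi_i|\le\gamma.\tag{10}$$

A *flat equilibrium* is a vector $\bar u=I(\bar u)$ such that each $h_{ij}$ is constant within distance $4\gamma$ of $\bar u_j$.

**Proposition 1.** *Fix $\varepsilon,\Lambda$ and $0<\eta<\eta^*$. For every $K$-system and every $\gamma$, there are a game in $\mathcal C(\varepsilon,\Lambda)$ on some $\mathcal G_{N,n}$, an affine map $u=u(f)$, and numbers $\mu,\delta>0$ with the following properties.*

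*(a) For each $u^0\in[-K,K]^N$, there is a non-empty open set of initial conditions for which $\|u(0)-u^0\|\le\gamma$ and $u$ satisfies (10) in the time $t'=\mu t$.*

*(b) If, on such a trajectory, $u$ eventually stays within $2\gamma$ of a flat equilibrium, then the trajectory converges to an asymptotically stable fixed point.*

*(c) Every $\delta$-fixed point satisfies $\|u-I(u)\|\le\gamma$.*

*The game has two populations for each index and two for each arc. The numbers $n$ and $1/\delta$ depend only on $K$ and $1/\gamma$, and are polynomially bounded in them. For rational piecewise quadratic data, the game and an initial link flow for (a) can be computed in time polynomial in the input size, $K$ and $1/\gamma$.*

*Proof.* After dividing the delays and $\Lambda$ by $\eta$, we may assume $\eta=1$. Put $s=\varepsilon/2\le1/2$, so that $s^2\Lambda>1$. Let $\mu=\mu_0/K^2$ and $\nu=4\mu K/s$, where the rational constant $\mu_0>0$ is small enough that

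$$\mu K\le\frac14,\qquad\frac{\nu K}2\le\frac{s^2}4,\qquad(1+2\mu_0)\Big(1+\frac{2\mu_0}s\Big)<s^2\Lambda.\tag{11}$$

A small number $\sigma$ and large numbers $n,H$ are chosen below. The symbol $O(\cdot)$ hides factors that are polynomial in $K$ and independent of $N,n,\sigma,H$.

*Step 1: the game.* Let $S$ be odd, $\mathcal C^1$ and piecewise quadratic, with $0\le S'\le1$, $S(x)=x$ for $|x|\le K+3$, and $S'(x)=0$ for $|x|\ge K+4$. Put

$$\phi_i=\frac1{s^2}\Big(S+\frac{\mu}{1-\mu}h_{ii}\Big).$$

Then $0\le\phi_i'\le(1+2\mu K)/s^2$ everywhere, and $\phi_i'\ge1/(2s^2)$ on $[-K,K]$.

Let $\bar f_i=1+\nu\deg(i)/2$, where $\deg(i)$ counts the arcs containing $i$. On chain $i$ we use the coordinates

$$x_e=\theta_e(f_e-\bar f_i)/\sigma.$$

Write $\langle\cdot\rangle_i$ for the average over the $2n$ links of chain $i$, with functions evaluated at $x_e$. Define $u_i=\langle x\rangle_i$.

Populations come in pairs with signs $\pi=\pm1$. A population has *profile* $(a,\psi)$ on chain $i$ if its delays there are

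$$1-\log q_e+\frac\sigma nw_e,\qquad q_e=\frac{1+\pi\theta_ea}2,\qquad w_e=\theta_e\phi_i(x_e)+\pi\psi(x_e).$$

The pairs are as follows.

- For each index $i$, two populations of throughput $1/\mu$ have profile $(s,-2s\phi_i)$ on chain $i$. Their bypass delay is $n-\log\frac{1-\mu}\mu$.
- For each arc $(i,j)$, two populations of throughput $\nu$ have profile $(s,-s\phi_i)$ on chain $i$ and profile $(0,h_{ij}/K)$ on chain $j$. Their bypass delay is $n+H$.

On every other chain, a population has profile $(0,0)$ and an additional delay $H/n$ per link.

The slope of a delay on chain $i$ is $(\phi_i'+\pi\theta_e\psi')/n$, and every profile above satisfies $|\psi'|\le\varepsilon\phi_i'$. The delays are therefore non-decreasing, and (1) holds with $m_e=\phi_i'(x_e)/n$. On the bypass we take $m_e=0$. Since $\phi_i'$ vanishes for $|x|\ge K+4$, every route satisfies

$$\sum_{e\in r}\lambda_e\le s^{-2}(1+2\mu K)\big(1+\nu K/2+\sigma(K+4)\big).$$

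By (11), this is at most $\Lambda$ for small $\sigma$. All delays are non-negative for small $\sigma$ and large $n$.

*Step 2: the link dynamics.* In this step, $O(\cdot)$ bounds both a function of $x$ and the $\ell_1$-norm of its gradient, uniformly in $x$. Uniformity holds because $\phi_i$, $\psi$ and their derivatives are bounded.

First take $H=\infty$. Logit weights factor over stages. After removal of the common factor $e^{-n}$, the total weight of a chain is $\prod_kZ_k$, where

$$Z_k=\sum_{e\in\text{stage }k}q_e\exp(-\sigma w_e/n).$$

Given the chain, a link $e$ of stage $k$ is chosen with probability $q_e\exp(-\sigma w_e/n)/Z_k=q_e+O(\sigma/n)$. Moreover, $\log\prod_kZ_k=-\sigma B+O(\sigma^2)$, where

$$B=\frac1n\sum_eq_ew_e=\langle\theta(\phi_i+a\psi)\rangle_i+\pi\langle a\phi_i+\psi\rangle_i.$$

Put $y_i=\langle\theta\phi_i\rangle_i$. A population attached to the index $i$ sends into chain $i$ the flow

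$$1-\sigma(1-\mu)\big[(1-2s^2)y_i-\pi s\langle\phi_i\rangle_i\big]+O(\sigma^2).$$

A population attached to the arc $(i,j)$ sends into chain $i$ the flow

$$\frac\nu2+\frac{\sigma\nu}4\Big[y_j-(1-s^2)y_i+\frac\pi K\langle h_{ij}\rangle_j\Big]+O(\sigma^2),$$

and sends the rest into chain $j$. Multiply these flows by the conditional link probabilities and add the two signs $\pi$. On a link with profile parameter $a$, a term $\pi X$ contributes $\theta_eaX$, and a term $X$ independent of $\pi$ contributes $X$. The constant terms on chain $i$ add up to $\bar f_i$. Hence, for $e$ in chain $i$, equation (4) becomes

$$\dot x_e=-x_e+(1-\mu)\langle S\rangle_i+\mu\sum_j\langle h_{ij}\rangle_j-\theta_e(My)_i+E_e(x).\tag{12}$$

Here $E_e=O(\sigma+1/n)$. The matrix $M$ is the positive multiple $(1-\mu)(1-2s^2)$ of the identity plus a matrix $M'$ that comes from the arcs and satisfies

$$\|M'\|\le\nu K/2\le s^2/4.\tag{13}$$

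A finite $H$ changes the link flows of each population by $O(Ne^{-H})$, and so adds $O(N^2e^{-H}/\sigma)$ to $E_e$. Given $\kappa>0$, we can thus ensure

$$\|E(x)\|\le\kappa,\qquad\|DE(x)\|\le\kappa\qquad\forall x,$$

with $n$ and $1/\sigma$ polynomial in $K$ and $1/\kappa$, and $H$ logarithmic in $NK/\kappa$. If we leave some slack, these bounds survive rounding the logarithmic constants in the delays to polynomially many digits. Below, $\kappa$ is a sufficiently small inverse polynomial in $K$ and $1/\gamma$.

*Step 3: proof of (a).* Consider the initial conditions with $|x_e-u_i^0|<\kappa$ on every chain $i$. This set is open. It is non-empty because the values $\bar f_i+\sigma\theta_eu_i^0$, with the remaining throughput on the bypass, form an origin–destination flow, which the populations can share proportionally.

If $e,e'$ have the same chain and the same sign, (12) gives

$$\frac d{dt}(x_e-x_{e'})=-(x_e-x_{e'})+O(\kappa).$$

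Their difference therefore remains $O(\kappa)$. Let $x_i^+$ and $x_i^-$ be the coordinates of the first stage of chain $i$, and put $\Delta_i=x_i^+-x_i^-$. By the mean value theorem, $2y_i=d_i\Delta_i+O(\kappa)$, where $0\le d_i\le2/s^2$. Consequently,

$$\dot\Delta=-\Delta-M\operatorname{diag}(d)\,\Delta+O(\kappa).$$

By (13), the upper right derivative of $\|\Delta\|$ is at most $-\|\Delta\|/2+O(\kappa)$. It follows that $x_e=u_i+O(\kappa)$ on chain $i$ at all times. Averaging (12) over the chain removes the term containing $M$ and leaves

$$\dot u_i=-u_i+(1-\mu)S(u_i)+\mu I_i(u)+O(\kappa).\tag{14}$$

Choose $\kappa\le\gamma$ so that this error is at most $\mu\gamma$ and $|x_e-u_i|\le\gamma$. Then $u$ cannot leave $[-K-1,K+1]^N$. On that cube $S(u_i)=u_i$, so (14) is (10) in the time $\mu t$.

*Step 4: proof of (b).* Let $\bar u$ be the flat equilibrium, and let $\mathcal B$ be the box $|x_e-\bar u_i|\le4\gamma$. The trajectory eventually stays in the concentric box of radius $3\gamma$. On $\mathcal B$ we have $S'=1$ and $h_{ij}'=0$.

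Decompose a variation as $\zeta_e=\alpha_i+\theta_e\beta_i+\tilde\zeta_e$, where $\alpha_i=\langle\zeta\rangle_i$ and $\beta_i=\langle\theta\zeta\rangle_i$. Without the term $DE$, the variational equation of (12) on $\mathcal B$ is

$$\dot\alpha=-\mu\alpha,\qquad\dot\beta=-\beta-s^{-2}M\beta,\qquad\dot{\tilde\zeta}=-\tilde\zeta.$$

By (13), this system contracts at rate at least $\mu$ in the norm $\max\{\|\alpha\|,\|\beta\|,\|\tilde\zeta\|\}$. That norm is within a factor $3$ of $\|\zeta\|$, so $DE$ changes the rate by at most $9\kappa$. For $\kappa\le\mu/18$, the full variational equation contracts at rate $\mu/2$ on $\mathcal B$.

Since $\dot x$ solves this equation, it decays exponentially. The trajectory therefore converges to a fixed point in the interior of $\mathcal B$, where the Jacobian is Hurwitz. The map $G$ depends only on $x$, so convergence and asymptotic stability pass to (3).

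*Step 5: proof of (c).* Put $\delta=\kappa\sigma$. On chain links, $F_e=\bar f_i+O(\sigma)\le2$. A $\delta$-fixed point thus has $f_e\le4$ on these links, and the right-hand side of (12) is at most $4\kappa$ in absolute value.

Repeat Step 3 with each time derivative replaced by $O(\kappa)$. Coordinates of equal chain and sign differ by $O(\kappa)$, and $\|\Delta\|\le\|\Delta\|/2+O(\kappa)$. For small $\kappa$, averaging gives

$$|-u_i+(1-\mu)S(u_i)+\mu I_i(u)|\le\mu\gamma.$$

Since $|S(u_i)|\le|u_i|$, this implies $|u_i|\le K+\gamma$. Hence $S(u_i)=u_i$, and (c) follows. ∎

Let $\chi_\omega$ be a non-decreasing, piecewise quadratic $\mathcal C^1$ step, equal to $0$ on $(-\infty,-\omega]$ and to $1$ on $[\omega,\infty)$. Write $\chi=\chi_{1/20}$. We call the coordinates of (10) *units* and the $I_i$ their *inputs*. A unit is *high* if $u_i\ge1/20$, *low* if $u_i\le-1/20$, and *switching* otherwise. Durations refer to the time $t'$.

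**Lemma 2.** *Let $N\ge7$ and $\gamma=1/10$, and consider the ring*

$$I_1=1-2\chi(u_N),\qquad I_i=2\chi(u_{i-1})-1\quad(2\le i\le N).$$

*If $|u_i(0)+1|\le\gamma$ for all $i$, the units switch forever, one at a time and in cyclic order. Consecutive switches begin at least $1/5$ apart.*

*Proof.* At all times, $|u_i|\le1.1$ and the speed of each unit is at most $2.2$. A high unit with input $1$ stays high, and a low unit with input $-1$ stays low.

We show by induction that, when unit $i$ begins to switch, every other unit is high or low in agreement with its input, and $|u_{i+1}|\ge1/2$. Indices are cyclic. This holds at the first switch, which is that of unit $1$.

Unit $i$ crosses the switching interval at speed at least $0.85$, and so in time less than $0.12$. Unit $i+1$ needs time at least $0.45/2.2>1/5$ to reach that interval. It does reach it, because its input has been reversed. The other inputs remain unchanged until then.

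At that moment, either unit $i+2$ has never switched and $|u_{i+2}|\ge0.9$, or it completed its last switch at least $(N-2)/5\ge1$ earlier. In the second case its input has since been constant, so $|u_{i+2}|\ge0.9(1-e^{-1})>1/2$. This completes the induction. ∎

We can now prove Theorem 2, applying Proposition 1 with $\gamma=1/10$.

*(i)* Take $N=1$ and $h_{11}=2\chi-1$. Both $1$ and $-1$ are flat equilibria, and a solution of (10) that starts within $\gamma$ of either stays within $\gamma$ of it. Parts (a) and (b) give two distinct asymptotically stable fixed points. There are no arcs, so the game has two populations.

*(ii)* Take the ring of Lemma 2 with $N=7$, which has seven arcs. By (a), on an open set of initial conditions the affine function $u_1(f)$ is alternately high and low forever. These trajectories do not converge. ∎

## Appendix III. Proof of Theorem 3

*(i)* We use an entropic proximal point method [15], whose rate follows from Lemma 1. For a vector $b$ of route costs, let $\Pi(b)\in\mathcal Z$ be the corresponding logit flow. Put $\beta=\eta/(2\eta+8\Lambda)$. Starting from $b=0$, repeat the implicit step

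$$b^+=(1-\beta)b+\beta\,c(\Pi(b^+)).\tag{15}$$

Changing $b^+$ by at most $\xi$ in each entry changes the logarithm of each route flow, and hence of each link flow, by at most $2\xi/\eta$. By (1) and (2), it changes each route cost by at most $4\Lambda\xi/\eta$. The right-hand side of (15) is therefore a contraction in $b^+$ with factor at most $1/2$. Thus (15) can be solved by iteration, and the map $b\mapsto b^+$ is $2$-Lipschitz.

Let $z=\Pi(b)$ and $z^+=\Pi(b^+)$. The vector

$$(1-\beta)\eta\log\frac{z^+}z+\beta\Big[\eta\log\frac{z^+}{z^*}+c(z^+)-c(z^*)\Big]$$

is constant over the routes of each population, so it is orthogonal to $z^+-z^*$. By Lemma 1 with both flows equal to $z^+$, the product of the bracket with $z^+-z^*$ is at least $(\eta-\eta^*)J(z^+,z^*)$. Also,

$$(z^+-z^*)\cdot\log\frac{z^+}z\ge\mathrm{KL}(z^*\|z^+)-\mathrm{KL}(z^*\|z).$$

It follows that

$$\mathrm{KL}(z^*\|z^+)\le\frac{\mathrm{KL}(z^*\|z)}{1+\beta(1-\eta^*/\eta)}.$$

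Each population has at most $2^{|\mathcal E|}$ routes. Hence the initial divergence is at most $\bar v|\mathcal E|$, and $f_e^*\ge2^{-|\mathcal E|}e^{-D/\eta}\min_pv_p$. By Pinsker's inequality,

$$k=O\Big(|\mathcal E|+D+\log\frac{\bar v}{\delta'\min_pv_p}\Big)$$

steps give every $f_e^*$ with relative error at most $\delta'$.

Every cost vector encountered has entries in $[0,D]$ and is a sum of link weights along routes. We store only these weights. On an acyclic network, dynamic programming computes the link flow of $\Pi(b)$ from them [16]. Errors are amplified by a factor $O(2^k)$ over the $k$ steps, so polynomially many digits and inner iterations suffice.

The map $\log f\mapsto\log F(f)$ is $(4\Lambda/\eta)$-Lipschitz, so the output, rounded down, is an $O(\delta')$-fixed point. Every trajectory converges to $z^*$ by Theorem 1, so approximating $f_e^*$ within $(y_1-y_0)/3$ solves Selection.

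*(ii)* By [17, Theorem 1], there is a constant $\epsilon_0>0$ for which the following problem is PPAD-hard: find an $\epsilon_0$-approximate Nash equilibrium of a polymatrix game of degree three, with two actions per player and payoffs normalized to $[0,1]$. We may take $\epsilon_0\le1$ rational.

If each player $j$ uses her first action with probability $\alpha_j$, the payoff advantage of the first action for player $i$ is $b_i+\sum_jW_{ij}\alpha_j$. The coefficients are bounded by an absolute constant, and $W_{ij}=0$ unless $j$ is a neighbour of $i$. Set

$$\gamma=\epsilon_0/2,\qquad h_{ii}=b_i,\qquad h_{ij}=W_{ij}\chi_\gamma\quad(j\ne i).$$

This is a $K$-system with $K$ constant. Proposition 1 gives a routing game with constant $n$ and $\delta$ and with polynomially bounded route costs.

Given a $\delta$-fixed point, put $\alpha_i=\chi_\gamma(u_i)$. By (c), $u_i$ is within $\gamma$ of the advantage of player $i$. An advantage above $\epsilon_0$ therefore forces $\alpha_i=1$, and an advantage below $-\epsilon_0$ forces $\alpha_i=0$. Thus $\alpha$ is an $\epsilon_0$-approximate Nash equilibrium.

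*(iii)* Continuous-time neural networks are known to simulate space-bounded computation [18]. We give a version that tolerates the disturbance in (10) and ends at a flat equilibrium.

Take a halting polynomial-space machine and an input word. Its transition map is a Boolean circuit $\Phi$ of polynomial size $|\Phi|$. We encode configurations so that two bits, initially zero, flag acceptance and rejection, and so that $\Phi$ fixes halting configurations. Let $\gamma=1/10$.

*Gates.* A *literal* is $\chi(u_j)$, $1-\chi(u_j)$, or a constant bit. A majority unit has input $2(\ell_1+\ell_2+\ell_3)-3$, where the $\ell_k$ are literals. This input is at least $1$ if two literals equal $1$, and at most $-1$ if two equal $0$, whatever the value of the third.

Such a unit, started within $\gamma$ of $\pm1$, stays in $[-3.1,3.1]$. If two of its literals keep a common Boolean value, the unit takes that value within time $4$ and retains it. Fixing one literal gives AND and OR gates, from which we build $\Phi$.

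*Memory.* A latch with data $d$ and enable signal $c$ consists of three units:

$$c\wedge d,\qquad\neg c\vee d,\qquad q=\operatorname{majority}(q,\ c\wedge d,\ \neg c\vee d).$$

It is *locked* if the first unit is low and the second is high. The gate property gives the following facts.

1. While $c=0$, a locked latch stays locked and retains $q$, whatever $d$ does.
2. If $c=1$ and $d$ is a constant bit for time $8$, all three units take the value $d$.
3. If all three units equal $d$, or the latch is locked with $q=d$, then $q$ retains its value while $d$ does, whatever $c$ does.
4. If $c=0$ for time $4$, the latch becomes locked.

*Clock.* Take the ring of Lemma 2 with $2R$ units, where $(R-1)/5>4(|\Phi|+3)$. Units $R$ and $2R$ pass cyclically through the phases $00,10,11,01$. Each phase lasts at least $(R-1)/5$, and only one of the two units switches between phases. Two AND gates detect the phases $10$ and $01$.

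Use two registers of latches, $X$ and $Y$. Register $Y$ has data $\Phi(X)$ and is enabled in phase $10$. Register $X$ has data $Y$ and is enabled in phase $01$. Choose $u^0$ with entries $\pm1$ so that both registers are locked and hold the initial configuration, and all remaining units are low.

During phase $00$, register $X$ locks and the circuit settles. Register $Y$ loads $\Phi(X)$ during phase $10$ and locks during phase $11$. Register $X$ then loads $Y$ during phase $01$. Each cycle therefore performs one step of the machine. By facts 1 and 3, a flag in $X$ stays low until the machine sets it, and stays high once it has been loaded.

*Output.* Let $a_1,a_2$ be the two flag units of $X$. Add two units $o_1,o_2$, initially $-1$, with inputs

$$I_{o_k}=2\chi(a_k)-1+4\chi(o_k)-6\chi(o_{3-k}-\tfrac12).$$

Add $-4\chi(o_1-1)-4\chi(o_2-1)$ to the input of every other unit. The simulation is unaffected until an output unit reaches $0.95$.

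Suppose that the machine sets flag $1$; the other case is symmetric. While the simulation is unaffected, $o_2$ stays low. The unit $o_1$ must become high, since otherwise the simulation would continue and its input would eventually remain at least $1$. From then on, its input is at least $3$ as long as $o_2$ is low, so $o_1$ increases whenever it is below $2.9$.

In particular, $o_1$ passes $0.55$ before the simulation is affected. After that moment, $I_{o_2}\le-1$ regardless of the flags. Hence $o_2$ is low forever, and eventually $o_1\ge1.05$ forever. Every remaining unit then has input at most $-1$ and becomes low.

All inputs are constant from that time on. Thus $u$ eventually stays within $2\gamma$ of a flat equilibrium with $(o_1,o_2)=(3,-7)$ and all other entries at most $-1$.

The construction is a $K$-system with $N$ and $K$ polynomially bounded. Proposition 1 gives, in polynomial time, a game with polynomially bounded route costs and an initial link flow whose trajectory converges to an asymptotically stable fixed point. Let $e$ be a link of sign $+1$ in the chain $i$ that represents $o_1$. By Step 4 of that proposition, the limit of $x_e$ is within $3\gamma$ of $3$ if the machine accepts, and within $3\gamma$ of $-7$ if it rejects. Selection with $y_0=\bar f_i-\sigma$ and $y_1=\bar f_i+\sigma$ therefore decides acceptance. ∎
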